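# The class-prior-preserving transform can create a curse of dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Class priors are commonly estimated from noisy positive and unlabeled data after each input has been replaced by a classifier score. Jain, White and Radivojac proved that the Bayes-optimal score preserves the prior. We determine what this reduction costs in two models, for estimators that see only the exact scores and sample labels of $n$ balanced observations in dimension $d$. The first model is a two-parameter family of smooth densities. Its raw inputs give error at most $\sqrt{2/n}$, whereas for fixed $d$ the minimax error is of order $n^{-2/d}$ from calibrated scores and $n^{-2/(d+4)}$ from uncalibrated scores. The second is logistic regression with independent uniform features and coefficients of bounded $\ell_1$ norm. Its raw inputs give error $O(d/\sqrt n)$, whereas for large $d$ and $2\le n\le e^d$ the minimax error from either kind of score is of order $\min\{1,d/\log^2 n\}$. A fixed small error thus takes $O(d^2)$ observations before the transform and $e^{\Theta(\sqrt d)}$ after it. The lower bounds for uncalibrated scores extend to the held-out ROC curve of any learned classifier whose posterior has mean squared error $O(1/n)$.

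## 1 Introduction

In positive-unlabeled learning, one sample comes from the population and another consists mostly of positives. A non-traditional classifier, trained to tell these samples apart, can rank inputs correctly (Elkan and Noto, 2008). Turning its output into a class probability requires the class prior, the fraction of positives in the population.

Jain et al. (2016b) showed that the same classifier can be used to find the prior. Their Theorem 2 states that the prior is unchanged when every input is mapped to its non-traditional posterior, or to any one-to-one function of it. They use this to replace multivariate density estimation by a univariate problem, and they observe that the score need not be calibrated. Later estimators follow the same plan (Ivanov, 2019; Garg et al., 2021).

Preservation, however, is a property of distributions. It leaves open how many observations are needed after the transform, compared with how many were needed before. Known impossibility results do not settle this, because they concern families in which the raw problem is already hard (Blanchard et al., 2010; Reeve and Kabán, 2019).

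In this work, we show that the exact transform can make an easy problem hard, whichever univariate algorithm follows it. We first construct a family with two unknown parameters in which uncalibrated scores slow the rate from $n^{-1/2}$ to $n^{-2/(d+4)}$. This is the classical rate of $d$-dimensional kernel density estimation, which the transform was meant to avoid. We then consider logistic regression with uniform features in growing dimension, where even calibrated scores raise the sample complexity from $O(d^2)$ to $e^{\Theta(\sqrt d)}$. Finally, we give estimators showing that these lower bounds are sharp.

## 2 Problem formulation

Let $f=\alpha f_1+(1-\alpha)f_0$ and $g=\beta f_1+(1-\beta)f_0$ be the densities of the unlabeled and noisy positive inputs, with $\alpha<\beta$ and $f_0\ne f_1$. We draw $n$ independent pairs $(X_i,S_i)$. The sample label $S$ is a fair coin, and $X$ has density $f$ when $S=0$ and $g$ when $S=1$. Write

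$$q=\frac{f+g}{2},\qquad \tau_p(x)=p(S=1\mid x),\qquad u=2\tau_p-1 .$$

Then $f=q(1-u)$ and $g=q(1+u)$. We specify a pair $(f,g)$ by giving $q$ and a function $u$ with $|u|\le1$ and $\int uq=0$.

Let $M=\operatorname{ess\,sup}u$ and $m=-\operatorname{ess\,inf}u$. The largest proportion of $g$ in $f$ is $\alpha^+=(1-M)/(1+M)$, and that of $f$ in $g$ is $\beta^+=(1-m)/(1+m)$. There is a unique decomposition in which neither $f_0$ nor $f_1$ is a mixture containing the other (Scott et al., 2013; Jain et al., 2016b, Theorem 1). Its class prior is

$$\alpha^*=\frac{\alpha^+(1-\beta^+)}{1-\alpha^+\beta^+}=\frac{m(1-M)}{M+m}. \tag{1}$$

In particular, $\alpha^*=(1-M)/2$ when $m=M$.

For a family $\mathcal F$ of pairs, known to the estimator, we compare three versions of the minimax risk $\inf_{\hat\alpha}\sup_{\mathcal F}\mathbb E|\hat\alpha-\alpha^*|$.

- In $\mathcal R_{\rm raw}(\mathcal F)$, the estimator sees the pairs $(X_i,S_i)$.
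- In $\mathcal R_{\rm cal}(\mathcal F)$, it sees $(\tau_p(X_i),S_i)$.
- In $\mathcal R_{\rm unc}(\mathcal F)$, it sees $(H(\tau_p(X_i)),S_i)$, and the supremum also runs over all strictly increasing $H$.

Clearly $\mathcal R_{\rm cal}\le\mathcal R_{\rm unc}$. In both cases the scores are exact and cost no training data.

We also consider learned scores. A learner is *$\kappa$-accurate* if, from training data independent of the $n$ pairs, it produces $\hat u$ with $\mathbb E\|\hat u-u\|^2_{L^2(q)}\le\kappa/n$ throughout $\mathcal F$. An *ROC estimator* is any function of the labels $S_i$ listed in order of $\hat u(X_i)$, with ties broken at random. This includes every function of the held-out empirical ROC curve and the two sample sizes.

We write TV for total variation distance and $W_p$ for Wasserstein distance. On the line, $W_p$ is the $L^p$ distance between quantile functions. The letters $c,C$ denote positive constants that may change between occurrences.

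## 3 Indistinguishable scores

Our lower bounds use two pairs whose priors differ but whose scores have almost the same distribution. The pairs may be easy to distinguish in the input space. The following lemma, a form of Le Cam's method, turns such examples into risk bounds. All proofs are in the Appendix.

**Lemma 1 (Two pairs).** *Let two members of $\mathcal F$ have functions $u_0,u_1$ with $|u_i|\le b<1$, and class priors that differ by $\Delta$. Suppose the law $P_i$ of $u_i(X)$ has no atoms and its support is an interval.*

1. *If $\mathrm{TV}(P_0,P_1)\le 1/(2n)$, then $\mathcal R_{\rm cal}(\mathcal F)\ge\Delta/4$.*
2. *If $W_2^2(P_0,P_1)\le1/n$, then $\mathcal R_{\rm unc}(\mathcal F)\ge\frac\Delta4e^{-1/(1-b^2)}$.*
3. *If $W_2^2(P_0,P_1)\le1/n$, then every ROC estimator applied to a $\kappa$-accurate learner has worst-case risk at least $\frac\Delta4e^{-(24\kappa+3)/(1-b^2)}$.*

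## 4 The cost of the univariate transformation

**Smooth densities.** Let the input space be the torus $(\mathbb R/2\pi\mathbb Z)^d$, so that there are no boundary effects. Densities are taken relative to the uniform distribution. Let $k$ be the smallest odd integer greater than $d/2+1$, and put

$$A(x)=\cos kx_1+\sum_{j=2}^d\cos x_j .$$

The family $\mathcal G_d$ consists of the pairs with $q=1$ and

$$u(x)=\frac{A(x)+a_1\cos x_1+a_2\sin x_1}{4d},\qquad a_1^2+a_2^2\le\tfrac14 .$$

For $L\ge4d$, the nonparametric family $\mathcal S_{d,L}$ consists of all pairs with $q\ge1/2$, $M+m\ge1/4$, $u\in C^2$ and $\|\nabla^2u\|_{\rm op}\le L$. It contains $\mathcal G_d$.

The function $A$ has $k$ peaks of equal height. The next lemma perturbs their heights in two ways that change the highest peak differently, while the effects on the rest of the score distribution nearly coincide.

**Lemma 2 (Hidden peaks).** *Let $0<\epsilon\le1/4$. Consider the two members of $\mathcal G_d$ given by $u=(A+\epsilon\cos(x_1+\theta))/(4d)$ for $\theta\in\{0,\pi/k\}$, and let $P_0,P_1$ be the two laws of $u(X)$. With constants depending only on $d$,*

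1. *their class priors differ by at least $c\epsilon$;*
2. *$\mathrm{TV}(P_0,P_1)\le C\epsilon^{d/2}$ and $W_2^2(P_0,P_1)\le C\epsilon^{d/2+2}$.*

**Theorem 1 (Smooth densities).** *Let $d,n\ge1$ and $\mathcal G_d\subseteq\mathcal F\subseteq\mathcal S_{d,L}$. With constants depending only on $d$ and $L$,*

1. *$\mathcal R_{\rm raw}(\mathcal G_d)\le\sqrt{2/n}$;*
2. *$cn^{-2/d}\le\mathcal R_{\rm cal}(\mathcal F)\le Cn^{-2/d}$;*
3. *$cn^{-2/(d+4)}\le\mathcal R_{\rm unc}(\mathcal F)\le Cn^{-2/(d+4)}$;*
4. *every ROC estimator applied to a $\kappa$-accurate learner has worst-case risk at least $ce^{-C\kappa}n^{-2/(d+4)}$ on $\mathcal G_d$.*

After the transform, a two-parameter family is as hard as the whole nonparametric family. Uncalibrated scores give a slower rate than raw inputs in every dimension, and calibrated scores do so for $d\ge5$. Calibration has no effect on whether the prior is preserved, but it changes the optimal exponent.

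Observe that scarcity of high scores would not by itself prove the theorem. In a parametric family an estimator can extrapolate from typical scores to extreme ones. For example, if $u=aA$ with $a>0$ unknown, the variance of the scores determines $a$. Lemma 2 rules out such extrapolation in $\mathcal G_d$.

**Logistic regression.** We now let the dimension grow. Fix $r>0$. The family $\mathcal L_d$ consists of the pairs with $q$ uniform on $[-1,1]^d$ and

$$\tau_p(x)=\frac1{1+e^{-2r\langle w,x\rangle}},\qquad \tfrac12\le\|w\|_1\le1 .$$

Here $u=\tanh(r\langle w,x\rangle)$, and Equation 1 gives

$$\alpha^*=\tfrac12\bigl(1-\tanh(r\|w\|_1)\bigr). \tag{2}$$

The cumulants of $\langle w,X\rangle$ are multiples of the even power sums of $w$. We therefore need vectors with many equal power sums and different $\ell_1$ norms. Two probability measures with matching moments would not suffice, since coordinates have integer multiplicities and rounding would destroy the exact match.

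**Lemma 3 (Equal power sums).** *There are absolute constants $c>0$ and $C_1\ge1$ such that, for all integers $R,K\ge1$, there exist $D\le C_1(R+K)$ and $v,v'\in[0,1]^D$ satisfying*

1. *$\sum_jv_j^{2l}=\sum_j(v_j')^{2l}$ for $l=1,\dots,K$;*
2. *$\|v\|_1,\|v'\|_1\le C_1(R/K+K)$ and $\|v'\|_1-\|v\|_1\ge cR/K$.*

In the other direction, the law of $\langle w,X\rangle$ does determine $\|w\|_1$, with the following stability.

**Lemma 4 (Stability).** *Let $X$ be uniform on $[-1,1]^d$ and $\|w\|_1,\|w'\|_1\le1$. Let $\delta$ be the $W_1$ distance between the laws of $\langle w,X\rangle$ and $\langle w',X\rangle$. With an absolute constant $C$, the difference $\bigl|\|w\|_1-\|w'\|_1\bigr|$ is at most*

1. *$Cd/K^2+e^{CK}\delta$ for every integer $K\ge1$;*
2. *$C/(\lambda d)+\lambda^{Cd}\delta$ for every $\lambda\ge2$.*

**Theorem 2 (Logistic regression).** *There is an absolute constant $d_0$ such that the following hold for $d\ge d_0$, with constants depending only on $r$.*

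1. *$\mathcal R_{\rm raw}(\mathcal L_d)\le Cd/\sqrt n$.*
2. *For $2\le n\le e^d$,*
$$c\min\Bigl\{1,\frac d{\log^2n}\Bigr\}\le\mathcal R_{\rm cal}(\mathcal L_d)\le\mathcal R_{\rm unc}(\mathcal L_d)\le C\min\Bigl\{1,\frac d{\log^2n}\Bigr\}.$$
*The upper bound holds for all $n\ge2$.*
3. *For $n\ge e^d$,*
$$\frac cd\,n^{-C/d}\le\mathcal R_{\rm cal}(\mathcal L_d)\le\mathcal R_{\rm unc}(\mathcal L_d)\le\frac Cd\,n^{-c/d}.$$
4. *The lower bounds in Statements 2 and 3, multiplied by $e^{-C\kappa}$, hold for every ROC estimator applied to a $\kappa$-accurate learner.*

Consequently, for $1/d\le\epsilon\le c$, error $\epsilon$ takes $O(d^2/\epsilon^2)$ raw observations and $\exp(\Theta(\sqrt{d/\epsilon}))$ transformed ones. The difficulty does not come from nearly identical samples: the hard pairs have $w_1=1/2$, which gives $\mathrm{TV}(f,g)=\mathbb E|u(X)|\ge\frac14\tanh r$ in every dimension.

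Nor does it come from label noise. If $g$ is known to be clean, the prior is $\alpha^+$, a bi-Lipschitz function of $M$. Our lower bounds separate $M$ and our estimators estimate it, so all the rates above also hold for $\alpha^+$.

The bounds cover AlphaMax-N and MSGMM-T of Jain et al. (2016b) when run on the exact transform, as well as any replacement for them. They do not cover a method that inspects the classifier's coefficients or evaluates it at inputs of its own choosing. For learned classifiers they cover only the held-out ranking. Some restriction of this kind is necessary, because a learner could write a raw-data estimate into the low-order digits of its scores.

## 5 Algorithms

This section gives the estimators behind the upper bounds. Put $Z_i=2S_i-1$, so that $\mathbb E[Z_i\mid X_i]=u(X_i)$.

**Raw inputs.** For $\mathcal G_d$, estimate $(a_1,a_2)$ by $\frac{8d}n\sum_iZ_i(\cos X_{i1},\sin X_{i1})$. Substitute to obtain $\hat u$, and return $(1-\max\hat u)/2$. For $\mathcal L_d$, let $\mu(w)=\mathbb E[X\tanh(r\langle w,X\rangle)]$. Choose an admissible $\hat w$ minimizing $\|\mu(w)-\frac1n\sum_iZ_iX_i\|_2$, and apply Equation 2.

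**Scores, smooth densities.** With calibrated scores, estimate $M$ and $-m$ by the largest and smallest $u(X_i)$. With uncalibrated scores, estimate them by the averages of $Z_i$ over the $\lceil n^{4/(d+4)}\rceil$ highest and lowest ranked points. In both cases, project onto $\{(M,m)\in[0,1]^2:M+m\ge1/4\}$ and apply Equation 1.

**Scores, logistic regression.** Sort the observations by score and cut the list into $\lceil n^{1/3}\rceil$ consecutive blocks whose sizes differ by at most one. Replace each $Z_i$ by the average over its block, and let $\hat P$ be the empirical distribution of these $n$ numbers. Choose an admissible $\hat w$ for which the law of $\tanh(r\langle\hat w,X\rangle)$ is closest to $\hat P$ in $W_1$, and apply Equation 2. We make no claim about the computational cost of this step.

## 6 Related work

Identifiability of the prior was developed by Blanchard et al. (2010) and Scott et al. (2013), and the preserving transform by Jain et al. (2016a,b). Convergence can be arbitrarily slow without further assumptions (Blanchard et al., 2010). The rate $n^{-1/2}$ is attainable when a suitable set of positive mass contains only one class (Scott, 2015). Garg et al. (2021) obtain that rate from classifier scores when a top bin of positive mass is pure. Their method is an ROC estimator in our sense, and our families have no such bin. They also show that training can miss the Bayes-optimal score, whereas our bounds apply when that score is supplied.

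Reeve and Kabán (2019) determine, up to logarithms, minimax classification rates under unknown label noise for Hölder exponents at most one. They estimate the extremes of the posterior by local averages. Our averaging estimator for Theorem 1 follows their idea and the top-bin idea, and the new part of that theorem is the lower bound in a parametric family. Du Plessis et al. (2017) note that the end of the ROC curve is unstable in high dimension, and question the curve fitting used there by Sanderson and Scott (2014). Our results limit what any such fitting can achieve. We know of no earlier minimax separation between raw inputs and exact scores for class prior estimation.

Several of our tools have precedents. Moment matching and polynomial approximation were developed for nonsmooth functionals by Lepski et al. (1999) and Cai and Low (2011). Diakonikolas et al. (2016) use cosines at shifted, equally spaced angles to hide the parameters of Poisson binomial distributions, and Lemma 2 uses the same identity. Bondarenko and Viazovska (2010) construct equal-weight quadratures with Brouwer's theorem, the device we use in Lemma 3. Chen et al. (2019) recover power sums of $w$ from the cumulants of $\langle w,X\rangle$ to estimate the $\ell_2$ distance to sparsity with a sample size independent of $d$. Theorem 2 shows that the $\ell_1$ norm behaves very differently.

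## 7 Conclusion

A transform can preserve the class prior exactly and still remove most of the information needed to estimate it. We found sharp rates for this loss in a smooth family and, for large $d$ and $n\le e^d$, in logistic regression with uniform features. In these models no improvement of the univariate step can recover the raw-data guarantees in high dimension. The estimator has to use the inputs, or the classifier as a function of them.

# Appendix

## A Proof of Lemma 1

Suppose the data have laws $\mathbb P_0,\mathbb P_1$ under the two hypotheses. By the Le Cam and Bretagnolle–Huber inequalities (Tsybakov, 2009, Chapter 2), every estimator has worst-case risk at least

$$\tfrac\Delta2\bigl(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\bigr)\ge\tfrac\Delta4e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}. \tag{3}$$

For $h:[0,1]\to[-b,b]$, let $\mathbb P_h$ be the law of $n$ independent pairs $(U,S)$ with $U$ uniform and $\mathbb E[2S-1\mid U]=h(U)$. Bounding the Bernoulli KL divergence by the $\chi^2$ divergence gives

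$$\mathrm{KL}(\mathbb P_{h_0}\|\mathbb P_{h_1})\le\frac{n\|h_0-h_1\|_2^2}{1-b^2}. \tag{4}$$

Let $Q_i$ be the quantile function of $P_i$.

**Statement 1:** The conditional law of $S$ given the calibrated score is the same under both hypotheses. Hence $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le n\,\mathrm{TV}(P_0,P_1)\le1/2$, and Equation 3 applies.

**Statement 2:** Under hypothesis $i$, let $H$ equal the distribution function of $\tau_p(X)$ on the support of that variable. It is continuous and strictly increasing there, and it extends to a strictly increasing real function on $[0,1]$. The data then have law $\mathbb P_{Q_i}$. Apply Equations 3 and 4 with $\|Q_0-Q_1\|_2^2\le1/n$.

**Statement 3:** Work under hypothesis $i$ and condition on the learned function $\hat u_i$. Let $\hat Q_i$ be the quantile function of $\hat u_i(X)$, and let $U$ be its randomized probability integral transform. Then $U$ is uniform and $\hat u_i(X)=\hat Q_i(U)$. Sorting by $U$ is sorting by $\hat u_i$ with random tie-breaking.

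Put $h_i(U)=\mathbb E[u_i(X)\mid U]$. The estimator is a function of data with conditional law $\mathbb P_{h_i}$. Jensen's inequality gives $\|h_i-\hat Q_i\|_2\le\|u_i-\hat u_i\|_{L^2(q)}$. The coupling definition of $W_2$ gives the same bound for $\|\hat Q_i-Q_i\|_2$. Thus $\mathbb E\|h_i-Q_i\|_2^2\le4\kappa/n$.

Drawing the two training samples independently, we obtain

$$\mathbb E\|h_0-h_1\|_2^2\le3(4\kappa+1+4\kappa)/n .$$

By joint convexity of KL and Equation 4, the unconditional laws have divergence at most $(24\kappa+3)/(1-b^2)$. Equation 3 completes the proof. ∎

## B Proofs for smooth densities

Adding $\pi$ to every coordinate changes the sign of each $u$ in $\mathcal G_d$, because $k$ is odd. Hence $m=M$ and $\alpha^*=(1-M)/2$. Also $1/8\le M\le3/8$, and $k\le d/2+3$ gives $\|\nabla^2u\|_{\rm op}\le(k^2+1/2)/(4d)\le4d$. This verifies $\mathcal G_d\subseteq\mathcal S_{d,L}$.

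### Proof of Lemma 2

Write $B_\theta(x)=\cos(x_1+\theta)$.

**Statement 1:** The maximum of $A+\epsilon B_0$ is $d+\epsilon$. Now take $\theta=\pi/k$. If $x_1$ is within $\pi/(2k)$ of $-\pi/k$, then $\cos kx_1\le0$ and $A+\epsilon B_\theta\le d$. Otherwise $B_\theta\le\cos(\pi/(2k))$. The maximum is therefore at most $d+\epsilon\cos(\pi/(2k))$, and the priors differ by at least $\epsilon(1-\cos(\pi/(2k)))/(8d)$.

**Statement 2:** We show that for every smooth $h:\mathbb R\to\mathbb R$ and $j\in\{0,1\}$,

$$\Bigl|\int h(A+\epsilon B_0)-\int h(A+\epsilon B_{\pi/k})\Bigr|\le C\epsilon^{d/2+j}\|h^{(j)}\|_\infty . \tag{5}$$

Let $\rho=|\nabla A|$. The set $\{\rho\le t\}$ has measure at most $Ct^d$, since on it $|\sin kx_1|,|\sin x_2|,\dots,|\sin x_d|$ are all at most $t$. Summing over dyadic ranges of $\rho$ gives

$$\int_{\rho>\sqrt\epsilon}\rho^{-2l}\le C\epsilon^{d/2-l}\qquad\text{for }d/2<l\le k. \tag{6}$$

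Fix a smooth $\chi_0:\mathbb R^d\to[0,1]$ that vanishes on the ball of radius 2 and equals one outside the ball of radius 3. Put $\chi=\chi_0(\nabla A/\sqrt\epsilon)$, and split the integrals in Equation 5 with the weights $1-\chi$ and $\chi$.

*Near the critical points.* The weight $1-\chi$ is supported on a set of measure at most $C\epsilon^{d/2}$. The two integrands differ by at most $2\epsilon^j\|h^{(j)}\|_\infty$. This part satisfies the required bound.

*Away from the critical points.* For $0\le t\le\epsilon$, put $\Phi=A+tB_\theta$ and $F_\theta(t)=\int\chi\,h(\Phi)$. Then

$$F_\theta^{(l)}(t)=\int\chi B_\theta^l\,h^{(l)}(\Phi).$$

Both $A$ and $\chi$ are invariant under $x_1\mapsto x_1+2\pi/k$. For $l<k$, averaging $B_\theta^l$ over the $k$ shifts removes all its nonconstant Fourier terms, and the remaining constant does not depend on $\theta$. Hence $F_\theta^{(l)}(0)$ does not depend on $\theta$ for $l<k$. Taylor's theorem gives

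$$|F_0(\epsilon)-F_{\pi/k}(\epsilon)|\le2\epsilon^k\sup_{\theta,t}|F_\theta^{(k)}(t)|. \tag{7}$$

We bound the derivative by the integration by parts used in non-stationary phase estimates. Say that a function $G$ on $\{\rho>\sqrt\epsilon\}$ has *order $p$* if $|\partial^\gamma G|\le C_\gamma\rho^{-p-|\gamma|}$ for every multi-index $\gamma$, uniformly in $\epsilon,t,\theta$. Orders add under multiplication.

The function $\chi B_\theta^k$ has order 0. Indeed, $\rho$ is bounded above, and the derivatives of $\chi$ are supported where $2\sqrt\epsilon\le\rho\le3\sqrt\epsilon$. On $\{\rho>\sqrt\epsilon\}$ we have $|\nabla\Phi|\ge\rho-\epsilon\ge\rho/2$, and all derivatives of $\Phi$ are bounded. So $V=\nabla\Phi/|\nabla\Phi|^2$ has order 1.

For smooth $G$ supported in the support of $\chi$,

$$\int G\,h^{(l)}(\Phi)=\int G\,V\cdot\nabla\bigl[h^{(l-1)}(\Phi)\bigr]=-\int\operatorname{div}(GV)\,h^{(l-1)}(\Phi).$$

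The map $G\mapsto\operatorname{div}(GV)$ raises the order by 2 and does not enlarge the support. Apply it $k-j$ times. Since $k-j>d/2$, Equation 6 gives

$$|F_\theta^{(k)}(t)|\le C\epsilon^{d/2-k+j}\|h^{(j)}\|_\infty .$$

With Equation 7, this proves Equation 5.

Smooth test functions suffice in the dual formulas for TV and $W_1$. Thus $\mathrm{TV}(P_0,P_1)\le C\epsilon^{d/2}$ and $W_1(P_0,P_1)\le C\epsilon^{d/2+1}$. The two functions $u$ differ pointwise by at most $\epsilon$, so their quantile functions do too. Therefore $W_2^2\le\epsilon W_1\le C\epsilon^{d/2+2}$. ∎

### Proof of Theorem 1

**Statement 1:** Since $k\ge3$, the function $A$ is orthogonal to $\cos x_1$ and $\sin x_1$. The estimates $\hat a_1,\hat a_2$ are therefore unbiased, and each has variance at most $32d^2/n$. Hence

$$\mathbb E|\hat\alpha-\alpha^*|\le\tfrac12\mathbb E\|\hat u-u\|_\infty\le\frac1{8d}\cdot2\sqrt{32d^2/n}=\sqrt{2/n}.$$

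The same variance bound shows that this learner, trained on $n$ separate observations, is 2-accurate.

**Statements 2–4, lower bounds:** Each $u$ in $\mathcal G_d$ is a nonconstant trigonometric polynomial. Its law has no atoms and its support is an interval, so Lemma 1 applies with $b=3/8$. Use Lemma 2 with $\epsilon=cn^{-2/d}$ for Statement 2, and with $\epsilon=cn^{-2/(d+4)}$ for Statements 3 and 4, where $c$ is small.

**Statements 2 and 3, upper bounds:** Let $x^*$ maximize $u$. Since $\nabla u(x^*)=0$, we have $M-u(x)\le\frac L2\operatorname{dist}(x,x^*)^2$. Let $D_l$ be the distance from $x^*$ to its $l$th nearest sample point. The $q$-mass of the ball of radius $D_l$ about $x^*$ is at least $cD_l^d$. It is distributed as the $l$th order statistic $U_{(l)}$ of $n$ uniform variables. Thus

$$\mathbb ED_l^2\le C\bigl(\mathbb EU_{(l)}^2\bigr)^{1/d}\le C(l/n)^{2/d}.$$

The $l$ largest values of $u(X_i)$ all lie in $[M-LD_l^2/2,M]$. Taking $l=1$ shows that the calibrated estimate of $M$ has expected error at most $Cn^{-2/d}$.

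Given the inputs, the $Z_i$ are independent with means $u(X_i)$ and variances at most one. The uncalibrated estimate therefore has expected error at most $C(l/n)^{2/d}+l^{-1/2}$. This is at most $Cn^{-2/(d+4)}$ for $l=\lceil n^{4/(d+4)}\rceil$.

The same arguments apply to $m$. Projection onto the convex set in Section 5 does not increase the Euclidean error, and Equation 1 is Lipschitz on that set. ∎

## C Proofs for logistic regression

### Proof of Lemma 3

Let $N=4K$ and work on the circle $\mathbb R/N\mathbb Z$. Write $|x|$ for the distance to zero on the circle, and put $\omega(x)=(1+|x|)^{-3}$. Indices $i,j$ of points on the circle range over $\mathbb Z/N\mathbb Z$. Uniformly in $N$,

$$\sum_j(1+|j|)\,\omega(j)\le C,\qquad\sum_j\omega(j)\,\omega(i-j)\le C\omega(i). \tag{8}$$

The second bound holds because one of $|j|$ and $|i-j|$ is at least $|i|/2$.

Let $\mathcal T$ be the space of $N$-periodic trigonometric polynomials of degree at most $K$. Their frequencies, in cycles per unit length, lie in $[-1/4,1/4]$. Fix a real Schwartz function whose Fourier transform equals one on this interval and vanishes outside $[-1/2,1/2]$. Let $\Psi$ be the sum of its translates by multiples of $N$. Poisson summation and the decay of Schwartz functions give, uniformly in $N$,

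$$p(x)=\sum_ip(i)\Psi(x-i)\quad(p\in\mathcal T),\qquad|\Psi'(x+y)|\le C\omega(x)\quad(|y|\le1). \tag{9}$$

Put $m_j=\lceil R\omega(j)\rceil$, and let $s\in(0,1)$ be a small absolute constant. We define two multisets on the circle.

- The first has $m_j$ points at each $j$, and $2R$ further points at 0.
- The second has $m_j$ points at each $j+t_j$, and $R$ further points at each of $s$ and $-s$.

Both have $D=2R+\sum_jm_j\le C(R+K)$ points. Let $v$ and $v'$ list the values of $|\sin(\pi x/N)|$ on them. We will choose the displacements from the box

$$\mathcal B=\{t:\ m_j|t_j|\le s^{3/2}R\,\omega(j)\text{ for all }j\}.$$

**Statement 1:** For $p\in\mathcal T$, the sum of $p$ over the second multiset minus its sum over the first is

$$R\int_0^s[p'(y)-p'(-y)]\,dy+\sum_jm_jt_j\,p'(j)+\sum_jm_j\int_0^{t_j}[p'(j+y)-p'(j)]\,dy .$$

Apply Equation 9 to $p'$ inside the integrals. The expression becomes $\sum_ip'(i)\,[m_it_i+E_i(t)]$, where

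$$E_i(t)=R\int_0^s[\Psi(y-i)-\Psi(-y-i)]\,dy+\sum_jm_j\int_0^{t_j}[\Psi(j+y-i)-\Psi(j-i)]\,dy .$$

For $t\in\mathcal B$ we have $|t_j|\le s^{3/2}$ and $m_jt_j^2\le s^3R\omega(j)$. Equations 8 and 9 then give

$$|E_i(t)|\le CRs^2\omega(i)+C\sum_jm_jt_j^2\,\omega(i-j)\le C'Rs^2\omega(i).$$

If $C'\sqrt s\le1$, the continuous map $t\mapsto(-E_i(t)/m_i)_i$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, which we take as $t$. Every $p\in\mathcal T$ then has equal sums over the two multisets. This includes $\sin^{2l}(\pi x/N)$ for $l\le K$.

**Statement 2:** The function $|\sin(\pi x/N)|$ vanishes at zero and is $(\pi/N)$-Lipschitz. By Equation 8,

$$\|v\|_1\le\sum_j(R\omega(j)+1)\min\{1,\pi|j|/N\}\le CR/N+N .$$

Moving the $2R$ further points adds $2R\sin(\pi s/N)$ to the norm, which lies between $4sR/N$ and $2\pi sR/N$. The other moves change the norm by at most $(\pi/N)\sum_jm_j|t_j|\le Cs^{3/2}R/N$. For small enough $s$, it follows that $sR/N\le\|v'\|_1-\|v\|_1\le CR/N$. ∎

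### Proof of Lemma 4

We use the following *coefficient bound*. If a polynomial of degree at most $K$ is bounded by one on $[0,1]$, the absolute values of its coefficients sum to at most $3\cdot6^K$. To see this, expand it in the Chebyshev polynomials $T_l(1-2y)$. The coefficients of that expansion are at most 2 in absolute value, and the absolute coefficient sum of $T_l(1-2y)$ is $T_l(3)\le6^l$.

For $\operatorname{Re}\zeta\ge0$ and $T>0$, define

$$G_w(\zeta)=\sum_{j=1}^d\frac{w_j^2}{1+w_j^2\zeta},\qquad\Omega(T)=\sup_{\operatorname{Re}\zeta\ge0,\ |\zeta|\le2T^2}|G_w(\zeta)-G_{w'}(\zeta)| .$$

*First, we bound $\Omega$ in terms of $\delta$.* Put $t=\pi\sqrt\zeta$. The product formula for $\sinh$ gives

$$\Lambda_w(t):=\mathbb Ee^{t\langle w,X\rangle}=\prod_j\prod_{l\ge1}\bigl(1+w_j^2\zeta/l^2\bigr),$$

so $|\Lambda_w(t)|\ge1$. Logarithmic differentiation in $\zeta$ gives

$$\Gamma_w(\zeta):=\frac{\pi^2}{2t}\frac{\Lambda_w'(t)}{\Lambda_w(t)}=\sum_{l\ge1}l^{-2}G_w(\zeta/l^2).$$

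The variables $\langle w,X\rangle$ and $\langle w',X\rangle$ are centered and lie in $[-1,1]$. On this interval, $z\mapsto e^{tz}$ and $z\mapsto z(e^{tz}-1)$ have Lipschitz constants at most $|t|e^{|t|}$ and $2|t|e^{|t|}$. Hence

$$|\Lambda_w-\Lambda_{w'}|\le\delta|t|e^{|t|},\qquad|\Lambda_w'-\Lambda_{w'}'|\le2\delta|t|e^{|t|},\qquad|\Lambda_{w'}'|\le e^{|t|}.$$

It follows that $|\Gamma_w(\zeta)-\Gamma_{w'}(\zeta)|\le\frac32\pi^2\delta e^{2|t|}$, also at $\zeta=0$ by continuity.

Möbius inversion gives $G_w(\zeta)=\sum_{l\ge1}\operatorname{mob}(l)\,l^{-2}\,\Gamma_w(\zeta/l^2)$, where $\operatorname{mob}(l)\in\{0,\pm1\}$ is the Möbius function. The double series converges absolutely because $|G_w|\le1$. Since $\pi^4/4<25$ and $2\sqrt2\pi<9$,

$$\Omega(T)\le25\,\delta\,e^{9T}. \tag{10}$$

*Second, we bound the difference of norms in terms of $\Omega$.* We have $\|w\|_1=\frac2\pi\int_0^\infty G_w(s^2)\,ds$. Splitting the integral at $T$ gives

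$$\|w\|_1=\frac2\pi\int_0^TG_w(s^2)\,ds+\frac2{\pi T}\sum_j\psi(\theta_j),$$

where $\theta_j=\arctan(T|w_j|)$ and $\psi(\theta)=(\pi/2-\theta)\tan\theta$. With $\psi(\pi/2)=1$, the function $\psi$ is Lipschitz on $[0,\pi/2]$, and so is its even $\pi$-periodic extension.

Jackson's theorem approximates a Lipschitz periodic function uniformly within $C/K$ by a trigonometric polynomial of degree $K$. Taking even parts, we obtain a polynomial $p$ of degree at most $K$ with $|\psi(\theta)-p(\sin^2\theta)|\le C/K$. Its absolute coefficient sum is at most $C6^K$.

Put $y_j=\sin^2\theta_j=T^2w_j^2/(1+T^2w_j^2)$. For $|z|\le1$,

$$T^2G_w\bigl(T^2(1-z)\bigr)=\sum_j\frac{y_j}{1-y_jz}=\sum_{l\ge1}z^{l-1}\sum_jy_j^l .$$

By Cauchy's estimate on $|z|=1$, each power sum $\sum_jy_j^l$ changes by at most $T^2\Omega(T)$ when $w$ is replaced by $w'$. The constant term of $p$ contributes equally for both vectors. Altogether,

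$$\bigl|\|w\|_1-\|w'\|_1\bigr|\le\frac{Cd}{TK}+C6^K\,T\,\Omega(T). \tag{11}$$

**Statement 1:** Take $T=K$ in Equations 10 and 11.

**Statement 2:** Let $\Pi_w(\zeta)=\prod_j(1+w_j^2\zeta)$. On $[0,d^2]$ we have $\Pi_w\le\prod_j(1+d|w_j|)^2\le e^{2d}$. Thus $(G_w-G_{w'})\Pi_w\Pi_{w'}$ is a polynomial of degree less than $2d$, bounded by $e^{4d}\Omega(d)$ on that interval.

Apply the coefficient bound in the variable $\zeta/d^2$. Since $|\Pi_w\Pi_{w'}|\ge1$ when $\operatorname{Re}\zeta\ge0$,

$$\Omega(\lambda d)\le3\cdot6^{2d}(2\lambda^2)^{2d}e^{4d}\,\Omega(d)\le\lambda^{Cd}\delta ,$$

where the last step uses Equation 10 and $\lambda\ge2$. Now take $T=\lambda d$ and $K=d$ in Equation 11. ∎

### Proof of Theorem 2

The derivative of $z\mapsto\tanh(rz)$ on $[-1,1]$ lies between two positive constants depending on $r$. In particular, $\alpha^*$ is a bi-Lipschitz function of $\|w\|_1$.

**Statement 1:** For admissible $w,w'$,

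$$\langle w-w',\mu(w)-\mu(w')\rangle\ge c\,\mathbb E\langle w-w',X\rangle^2=\tfrac c3\|w-w'\|_2^2 .$$

Hence $\|w-w'\|_2\le C\|\mu(w)-\mu(w')\|_2$. The average $\hat\mu=\frac1n\sum_iZ_iX_i$ satisfies $\mathbb E\|\hat\mu-\mu(w)\|_2^2\le d/(3n)$, and the choice of $\hat w$ gives $\|\mu(\hat w)-\mu(w)\|_2\le2\|\hat\mu-\mu(w)\|_2$. Therefore $\mathbb E\|\hat w-w\|_2^2\le Cd/n$ and $\mathbb E\|\hat w-w\|_1\le Cd/\sqrt n$.

This also shows that the learner is $C$-accurate when trained on $dn$ separate observations.

**Statements 2–4, lower bounds:** Let $R=\lfloor c_1d\rfloor$. Choose the absolute constant $c_1$ small and then $d_0$ large, so that $R\ge\sqrt d$ and $5+2R+2C_1R\le d$. Put

$$K=\min\bigl\{R,\lceil\max(\sqrt d,\log n)\rceil\bigr\},\qquad J=2K+4,\qquad\lambda=\lambda_0n^{-1/K},\qquad a=\frac\lambda{4J},$$

where $\lambda_0\le1/C_1$ is a small absolute constant. Take $v,v'$ from Lemma 3. Since $K\ge\sqrt d$, their $\ell_1$ norms are at most $2C_1K$. Define

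$$w=\Bigl(\tfrac12,\ \underbrace{\tfrac1{4J},\dots,\tfrac1{4J}}_{J},\ av,\ 0,\dots,0\Bigr)\in\mathbb R^d,$$

and define $w'$ in the same way from $v'$. Both have $\ell_1$ norm in $[3/4,1]$. Their priors differ by

$$\Delta\ge caR/K\ge c\,n^{-1/K}d/K^2. \tag{12}$$

Write $\operatorname{sinc}x=(\sin x)/x$. The characteristic function of $\langle w,X\rangle$ is

$$\operatorname{sinc}(t/2)\,\operatorname{sinc}^J\bigl(t/(4J)\bigr)\,\varphi_v(at),\qquad\varphi_v(z)=\prod_j\operatorname{sinc}(v_jz).$$

For $|x|\le1$ we have $\log\operatorname{sinc}x=-\sum_{l\ge1}b_lx^{2l}$, with $b_l>0$ and $\sum_lb_l=-\log\sin1<1$. By Lemma 3, the first $K$ terms cancel in $\log\varphi_v-\log\varphi_{v'}$. For real $|z|\le1$, both products lie in $(0,1]$. Using $v_j^{2l}\le v_j$, and likewise for $v'$, we get

$$|\varphi_v(z)-\varphi_{v'}(z)|\le4C_1K|z|^{2K+2}.$$

This bound holds trivially for real $|z|>1$. By Fourier inversion and the substitution $t=4Jy$, the densities of $\langle w,X\rangle$ and $\langle w',X\rangle$ differ everywhere by at most

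$$CKJ\lambda^{2K+2}\int_{\mathbb R}|y|^{2K+2}\min\{1,|y|^{-2K-4}\}\,dy\le CK^2\lambda^{2K+2}\le\frac{CK^2\lambda_0^{2K+2}}n .$$

For small $\lambda_0$ this is at most $1/(4n)$, whatever $K$ is. Both densities are supported in $[-1,1]$, so the laws $P_0,P_1$ of $u(X)$ satisfy $\mathrm{TV}(P_0,P_1)\le1/(4n)$. A maximal coupling gives $W_2^2(P_0,P_1)\le4\,\mathrm{TV}(P_0,P_1)\le1/n$. These laws have no atoms and their supports are intervals. All three statements of Lemma 1 therefore apply, with $b=\tanh r$.

It remains to evaluate Equation 12. If $2\le n\le e^d$, then $c\log n\le K\le2\max(\sqrt d,\log n)$, so $\Delta\ge c\min\{1,d/\log^2n\}$. If $n\ge e^d$, then $K=R$, so $\Delta\ge cn^{-C/d}/d$.

**Statements 2 and 3, upper bounds:** Let $P$ be the law of $u(X)$ and $P_n$ the empirical distribution of the $u(X_i)$. Integrating the pointwise error of the empirical distribution function over $[-1,1]$ gives $\mathbb EW_1(P_n,P)\le n^{-1/2}$.

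Condition on the inputs, and let $n_j$ be the block sizes in Section 5. The blocks are consecutive, so the ranges of $u(X_i)$ within them sum to at most 2. The average over block $j$ has standard deviation at most $n_j^{-1/2}$. Hence

$$\mathbb EW_1(\hat P,P_n)\le\frac{2\max_jn_j}n+\frac1n\sum_j\sqrt{n_j}\le Cn^{-1/3}.$$

The fitted law is within $2W_1(\hat P,P)$ of $P$, and the inverse of $z\mapsto\tanh(rz)$ is Lipschitz on $[-\tanh r,\tanh r]$. So the distance $\delta$ of Lemma 4 between $\hat w$ and $w$ satisfies $\mathbb E\delta\le Cn^{-1/3}$.

Apply Statement 1 of Lemma 4 with $K=\lfloor c_2\log n\rfloor$, where $c_2$ is small enough that $e^{CK}\le n^{1/6}$. The risk is at most

$$Cd/\log^2n+Cn^{-1/6}\le C'd/\log^2n .$$

If $K=0$, then $n$ is bounded and this bound is trivial. The risk is also at most one, which proves Statement 2.

For $n\ge e^d$, put $\lambda=n^{c_3/d}$, where $c_3\le1/12$ is small enough that $\lambda^{Cd}\le n^{1/6}$ in Lemma 4. If $\lambda<2$, the preceding bound is at most $C/d\le2C/(\lambda d)$. If $\lambda\ge2$, Statement 2 of Lemma 4 gives risk at most $C/(\lambda d)+Cn^{-1/6}$. Finally, $n^{-1/6}\le e^{-d/12}n^{-1/12}\le12/(\lambda d)$, which proves Statement 3. ∎
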